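# The Capacity of General Coded Computing for ReLU Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coded computing protects a batch of $K$ function evaluations against stragglers by sending coded inputs to $N$ workers. For polynomials, Lagrange coding does this at a constant rate $K/N$. For neural networks, the guarantees of general coded computing (GCC) make the mean-squared loss vanish only as the rate tends to zero.

We determine the *capacity* of GCC, the largest rate at which the loss can vanish, for every piecewise-linear network with Gaussian inputs. Suppose the network has a scalar output and depends on $r$ directions of its input, and each worker straggles independently with probability $p$. Then the capacity is exactly $(1-p)/r$, whatever the depth and weights. We also give exact formulas for vector outputs and for worst-case stragglers. The scheme uses a nonlinear decoder and applies to every Lipschitz function, whereas linear schemes have zero capacity unless the function is affine. The converse covers arbitrary encoders and decoders for a black-box network, and extends to learned parity models of bounded size. It shows that computing a ReLU network in the presence of stragglers takes as many workers as recovering the relevant part of its input.

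## I. Introduction

A prediction service spreads a batch of $K$ inputs over $N$ worker nodes, each holding a copy of a model $f$. Some workers, called *stragglers*, miss their deadline. Coded computing sends combinations of the inputs, so that the master node can decode from whichever results arrive [2]. For a polynomial $f$, Lagrange Coded Computing (LCC) recovers all outputs from any $(K-1)\deg f+1$ results [3]. It therefore tolerates a constant fraction of stragglers with $N$ proportional to $K$.

Two approaches have been developed for neural networks. One trains the encoder and decoder [4], or trains separate *parity models* for the workers [5]. The other uses interpolation, as in Berrut Approximated Coded Computing (BACC) [6] and ReSyst [7].

Moradi, Tahmasebi and Maddah-Ali [1] formulate the problem as the minimization of an end-to-end mean-squared loss, and call it General Coded Computing (GCC). Their spline scheme has loss $\mathcal O(S^3/N^3)$ against $S$ worst-case stragglers and $\mathcal O(\log_{1/p}^3(N)/N^3)$ against independent ones. They ask whether such bounds are optimal, and what is gained by adapting the code to the function or the data.

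These bounds are for a fixed batch, so the rate $K/N$ tends to zero. In that regime, replication also has vanishing loss. The true counterpart of the LCC guarantee is vanishing loss at a *fixed* rate. We therefore ask for the largest rate at which any scheme can drive the loss of a given network to zero.

Our contributions are as follows.

- **Exact capacity.** For every piecewise-linear function, we determine this rate under both straggler models of [1] (Theorems 3 and 4). It depends only on the set of Jacobians of the function.
- **A positive-rate scheme.** The rates are attained by a scheme that works for all Lipschitz functions, including the smooth class of [1] (Theorem 1). Linear schemes cannot attain any positive rate for a non-affine Lipschitz function (Proposition 3).
- **A converse for learned codes.** If the surviving workers return too few equations to determine the relevant part of the input, then every decoder has a loss floor that is independent of $K$ (Theorem 2). This also limits parity models (Corollary 1).

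To our knowledge, no converse of this kind was known for an individual network. The impossibility result in [7] is minimax over all Lipschitz functions, with the hard function chosen after the code. The converse in [3] and the input-adaptive schemes in [8] concern exact computation of polynomials.

Our scheme borrows finite differences from the recovery of ridge functions [9], [10], although it never recovers the weights. Small perturbations were used in coded computing in [7], [11]. The message of the converse resembles a theorem of Ahlswede and Csiszár in distributed source coding [12], but the proof is different.

Section II formulates the problem and Section III gives preliminaries. Sections IV and V treat worst-case and probabilistic stragglers. Section VI proves the main results and Section VII concludes. Auxiliary lemmas are proved in the Appendix.

### A. Notation

Vectors and matrices are bold, $[n]=\{1,\dots,n\}$, and $t_+=\max\{t,0\}$. The Euclidean and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. The Jacobian of $g$ is $Dg$. For a linear map $M$, let $s_{\min}(M)=\min_{\|\mathbf v\|=1}\|M\mathbf v\|$. A vector or matrix is *standard Gaussian* if its entries are independent $\mathcal N(0,1)$. All schemes are measurable and use exact real arithmetic.

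## II. Problem Formulation

Let $f:\mathbb R^d\to\mathbb R^m$ be Lipschitz and nonconstant. After removing the directions along which $f$ is constant, we can write

$$f(\mathbf x)=g(\mathbf W\mathbf x),\qquad \mathbf W\in\mathbb R^{r\times d},\quad \mathbf W\mathbf W^T=\mathbf I_r, \tag{1}$$

where $g:\mathbb R^r\to\mathbb R^m$ is Lipschitz and has no such direction. We call $r$ the *index* and $g$ the *link*. In a feedforward network, $r$ is at most the width of the first layer.

The link is *piecewise linear* if it is affine on each open cell of a finite hyperplane arrangement. This holds for every network built from affine layers, ReLU units and max-pooling.

The batch $\mathbf X=[\mathbf x_1,\dots,\mathbf x_K]$ is standard Gaussian. We call $\mathbf z_k=\mathbf W\mathbf x_k$ the *feature vector* of input $k$.

### A. Schemes

The master knows $g$ and $d$, but not $\mathbf W$. It may use private randomness.

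1. *Calibration.* Offline, before the batch arrives, the master obtains $f$ at $Q$ adaptively chosen points. There are no stragglers in this stage.
2. *Encoding.* The master forms $\widetilde{\mathbf x}_1,\dots,\widetilde{\mathbf x}_N\in\mathbb R^d$ as arbitrary functions of the batch and the calibration results.
3. *Computation.* Worker $n$ evaluates $f(\widetilde{\mathbf x}_n)$. The results from a set $\mathcal F\subseteq[N]$ arrive.
4. *Decoding.* The master computes estimates $\widehat f_{\mathcal F}(\mathbf x_k)$ from everything it knows.

As in [1], the loss is

$$\mathcal L(\mathcal F)=\frac1K\sum_{k=1}^K\big\|\widehat f_{\mathcal F}(\mathbf x_k)-f(\mathbf x_k)\big\|^2 .$$

### B. Straggler Models and Capacity

1. **Worst-case setting.** Fix $\sigma\in(0,1)$. Let $\mathcal L^*$ be the maximum of $\mathcal L(\mathcal F)$ over all sets with $|\mathcal F|\ge(1-\sigma)N$.
2. **Probabilistic setting.** Fix $p\in(0,1)$. Let $\mathcal L^*=\mathcal L(\mathcal F)$, where $\mathcal F\sim\mathsf F_{p,N}$ omits each worker independently with probability $p$.

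In either setting, the objective is

$$J=\sup_{d\ge r}\ \inf_{\text{schemes}}\ \sup_{\mathbf W}\ \mathbb E[\mathcal L^*]. \tag{2}$$

**Definition 1 (Capacity).** A rate $R>0$ is *achievable* if $J\to0$ as $N\to\infty$, with $K=\lceil RN\rceil$ and some $Q=o(N)$. The capacities $C_{\rm wc}(g,\sigma)$ and $C_{\rm p}(g,p)$ are the suprema of the achievable rates in the two settings, or zero if there are none.

**Remark 1 (Codes fitted to a known network).** A master that knows both $f$ and the batch needs no workers. In (2) it lacks $\mathbf W$, and the supremum over $d$ prevents it from learning $\mathbf W$.

Alternatively, one may fix a known $f$ in its own dimension, possibly with $r=d$, and keep the architecture of [1], [3], [6]. A *mixing scheme* sends

$$\widetilde{\mathbf x}_n=\mathbf c_n+\sum_{k=1}^K a_{nk}\mathbf x_k$$

with coefficients independent of the batch. It decodes by an arbitrary function of $\mathcal F$ and the returned results. Both parts may be optimized for $f$. Our scheme is a mixing scheme, and our converses are proved first for mixing schemes. Hence **the capacity formulas below also hold in this model.**

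## III. Preliminaries

By Rademacher's theorem, $g$ is differentiable almost everywhere. Let $\mathcal J(g)$ be the support of the law of $Dg(\mathbf z)$ for standard Gaussian $\mathbf z$. For a piecewise-linear link, this is the finite set of Jacobians of its cells. Since $g$ has no constant direction, the matrices in $\mathcal J(g)$ have no common nonzero null vector.

**Definition 2.** For a finitely supported nonnegative measure $\pi$ on $m\times r$ matrices, let

$$\kappa(\pi)=\min_{\{0\}\ne\mathcal V\subseteq\mathbb R^r}\frac{\sum_{\mathbf J}\pi(\mathbf J)\dim(\mathbf J\mathcal V)}{\dim\mathcal V},$$

where $\mathcal V$ ranges over subspaces. For $\sigma\in[0,1)$, let

$$\kappa_\sigma(g)=\sup_\pi\ \min\big\{\kappa(\pi'):\ 0\le\pi'\le\pi,\ \|\pi'\|_1=1-\sigma\big\},$$

where $\pi$ ranges over finitely supported probability measures on $\mathcal J(g)$.

Thus $\kappa$ counts equations per unknown on the least observed subspace. Subspace conditions of this form are familiar from Brascamp–Lieb inequalities [13].

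**Proposition 1.** *The function $\kappa$ is nondecreasing, positively homogeneous, and 1-Lipschitz in $\|\cdot\|_1$. Moreover,*

$$1/r\le\kappa_0(g)\le\min\{1,m/r\}.$$

*Proof.* The first claims hold because $0\le\dim(\mathbf J\mathcal V)/\dim\mathcal V\le1$. For the upper bound, take $\mathcal V=\mathbb R^r$. For the lower bound, choose $\mathbf J_1,\dots,\mathbf J_r\in\mathcal J(g)$, possibly repeated, with trivial common kernel. Then $\sum_i\dim(\mathbf J_i\mathcal V)\ge\dim\mathcal V$ for every $\mathcal V$. Give each of them weight $1/r$. ∎

**Example 1.** Let $g(\mathbf z)=\max_i z_i$. The Jacobians are the $r$ coordinate functionals. At least $\dim\mathcal V$ of them are nonzero on $\mathcal V$, with equality for the coordinate axes. Hence $\kappa(\pi)=\min_i\pi_i$ and $\kappa_\sigma(g)=(1/r-\sigma)_+$.

We use the following known fact.

**Proposition 2 ([14]).** *Fix $r$ and $M$. The upper-left $r\times M$ block of a Haar-distributed $d\times d$ orthogonal matrix, multiplied by $\sqrt d$, converges in total variation to a standard Gaussian matrix as $d\to\infty$.*

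## IV. Worst-Case Straggler Setting

### A. Code Design

Near a point of differentiability, $f$ is almost linear. The master therefore adds a small linear combination of the batch to a fixed *anchor* point. Each result then gives approximate linear equations in the feature vectors. The decoder solves for the features in a basis fixed during calibration, and reads the outputs from a table.

The parameters are an integer $T$, a step $h>0$, and a number $\Gamma>\mathbb E\|g(\mathbf z_1)\|^2$. Let $\mathfrak A$ be the family of all $\mathcal F$ with $|\mathcal F|\ge(1-\sigma)N$. Ties are broken by fixed rules.

> **Algorithm 1: Anchored coded computing**
>
> 1. Draw independent standard Gaussian $\mathbf U=[\mathbf u_1,\dots,\mathbf u_r]\in\mathbb R^{d\times r}$, anchors $\mathbf s_1,\dots,\mathbf s_T\in\mathbb R^d$, and $\mathbf b_1,\dots,\mathbf b_N\in\mathbb R^K$.
> 2. *Calibration.* Tabulate $f(\mathbf U\boldsymbol\theta)$ on the grid $\mathcal G=T^{-1}\mathbb Z^r\cap[-T,T]^r$. For $i\in[T]$, compute the matrix $\widehat{\mathbf J}_i$ with columns $(f(\mathbf s_i+h\mathbf u_j)-f(\mathbf s_i))/h$, $j\in[r]$.
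> 3. Choose an assignment $\iota:[N]\to[T]$ that maximizes $\min_{\mathcal F\in\mathfrak A}s_{\min}(\widehat M_{\mathcal F})$. Here $\widehat M_{\mathcal F}$ maps $\boldsymbol\Theta\in\mathbb R^{r\times K}$ to $(\widehat{\mathbf J}_{\iota(n)}\boldsymbol\Theta\mathbf b_n)_{n\in\mathcal F}$.
> 4. *Encoding.* Send $\widetilde{\mathbf x}_n=\mathbf s_{\iota(n)}+h\mathbf X\mathbf b_n$ to worker $n$.
> 5. *Decoding.* Find a least-squares solution $\widehat{\boldsymbol\Theta}$ of
> $$\widehat M_{\mathcal F}\boldsymbol\Theta=\big((f(\widetilde{\mathbf x}_n)-f(\mathbf s_{\iota(n)}))/h\big)_{n\in\mathcal F}.$$
> 6. Round column $k$ of $\widehat{\boldsymbol\Theta}$ to a nearest point $\bar{\boldsymbol\theta}_k\in\mathcal G$. Output the projection of $(f(\mathbf U\bar{\boldsymbol\theta}_k))_{k\in[K]}$ onto the centered ball of radius $\sqrt{\Gamma K}$.

**Theorem 1 (Achievability).** *For every Lipschitz link $g$, Algorithm 1 achieves every rate $R<\kappa_\sigma(g)$, provided $T\to\infty$ slowly enough and $h\to0$ fast enough.*

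### B. Converse

Algorithm 1 recovers $rK$ features to obtain only $mK$ outputs, which may seem wasteful. For some smooth functions it is wasteful (Remark 3). We now show that it is unavoidable for piecewise-linear functions, even for a much larger class of workers.

Stack the features into a standard Gaussian vector $\mathbf z\in\mathbb R^{rK}$.

**Definition 3.** A *worker of size $\nu$* returns $\psi(\mathbf A\mathbf z)$. The matrix $\mathbf A$ has at most $\nu$ rows, which are orthonormal. The map $\psi$ is vector valued and affine on each cell of an arrangement of at most $\nu$ hyperplanes.

For a subspace $\mathcal V\subseteq\mathbb R^r$, let $\rho_n(\mathcal V)$ be the rank of the restriction to $\mathcal V^K$ of the derivative of worker $n$ at $\mathbf z$. It is defined almost surely. For $\mathcal E\subseteq[N]$ and an integer $S\ge0$, put

$$\Sigma(\mathcal E)=\min\Big\{\sum_{n\in\mathcal F}\rho_n(\mathcal V):\ \mathcal F\subseteq\mathcal E,\ |\mathcal E\setminus\mathcal F|\le S\Big\}.$$

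This counts the equations on $\mathcal V^K$ that remain after the $S$ most informative workers in $\mathcal E$ are removed.

**Theorem 2 (Missing equations force a loss floor).** *Let $g$ be piecewise linear, and fix $\nu\ge1$, $R>0$ and $\varepsilon,p\in(0,1)$. There is $c>0$, depending only on $g,\nu,R,\varepsilon,p$, with the following property.*

*Take any $N$ workers of size $\nu$ with $K\ge RN$, any $S\ge0$, and any subspace $\mathcal V$. Let $\mathcal E\sim\mathsf F_{p,N}$ be independent of $\mathbf z$, and suppose that*

$$\Pr\big(\Sigma(\mathcal E)\le K\dim\mathcal V-\varepsilon K\big)\ge\varepsilon. \tag{3}$$

*Consider any decoder that sees only $\mathcal F$ and the returned results. With probability at least $c$, there is a set $\mathcal F\subseteq\mathcal E$ with $|\mathcal E\setminus\mathcal F|\le S$ and $\mathcal L(\mathcal F)\ge c$.*

Condition (3) leaves many feature directions undetermined. The difficulty is that these directions depend on the data, so they might always be the ones that $g$ ignores in the current cell. The proof shows that stragglers prevent such an alignment.

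### C. Capacity

**Theorem 3 (Worst-case capacity).** *For every piecewise-linear link $g$ and every $\sigma\in(0,1)$,*

$$C_{\rm wc}(g,\sigma)=\kappa_\sigma(g).$$

*At every larger rate, $\liminf_N J>0$, even if the calibration budget $Q$ is an arbitrary finite function of $N$.*

## V. Probabilistic Straggler Setting

### A. Code Design and Capacity

We use Algorithm 1 with one change. Step 3 now maximizes jointly over $\iota$ and over all families $\mathfrak A$ that have probability at least $1-1/N$ under $\mathsf F_{p,N}$.

**Theorem 4 (Probabilistic capacity).** *For every Lipschitz link $g$, we have $C_{\rm p}(g,p)\ge(1-p)\kappa_0(g)$. If $g$ is piecewise linear, then*

$$C_{\rm p}(g,p)=(1-p)\,\kappa_0(g),$$

*and at every larger rate $\liminf_NJ>0$ for arbitrary finite $Q$. In particular, every scalar-output ReLU network of index $r$ has capacity $(1-p)/r$.*

**Remark 2.** LCC achieves the rate $(1-p)/\deg f$, so for scalar ReLU networks the index takes the place of the degree. Unlike the rate of LCC, the capacity can differ between the two straggler models. The link in Example 1 has positive capacity for every $p<1$, but zero worst-case capacity once $\sigma\ge1/r$.

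**Remark 3.** Piecewise linearity cannot be dropped from the converse. The link $g(\mathbf z)=\sqrt{1+\|\mathbf z\|^2}$ has $\kappa_0(g)=1/r$. Yet applying LCC to the squared results achieves every rate below $(1-p)/2$, for all $r$.

Allowing the workers to run other networks does not remove the dependence on $r$.

**Corollary 1 (Parity models).** *Fix a piecewise-linear $f$ of index $r$, and integers $n_0$ and $m'$. Let each worker apply its own ReLU network, with at most $n_0$ units and $m'$ outputs, to the entire batch. Let the decoder be any function of $\mathcal F$ and the results. All of these may be fitted to $f$. Then the supremum of the rates with vanishing loss is $(1-p)m'/r$ in the probabilistic setting and $(1-\sigma)m'/r$ in the worst-case setting.*

For example, a ten-output network of index $32^2$ needs more than $100$ workers per input for its loss to vanish. Training ten-output parity models of any fixed size does not change this.

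### B. Computational Analysis

Encoding takes $\mathcal O(NKd)$ operations. Decoding solves a least-squares problem with at most $mN$ rows and $rK$ columns, so its cost does not depend on $d$.

In the probabilistic setting, any prescribed loss is reached by running the scheme on sub-batches of a fixed size, with one shared calibration. The online cost is then $\mathcal O(Nd)$, with a constant that depends on $g$, $p$, $R$ and the prescribed loss.

The offline cost is high. The table is exponential in $r$, and Step 3 is an exhaustive search.

### C. Comparison with Existing Schemes

Call a mixing scheme *linear* if, for each $\mathcal F$, its decoder is affine in the returned results. Replication, LCC, BACC and the spline scheme of [1] are linear for every batch-independent choice of their parameters.

Let $g=\sum_jg_j$ be the Hermite decomposition of $g$, and let $\|g_j\|_2$ denote the Gaussian $L^2$ norm.

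**Proposition 3.** *In the probabilistic setting, every linear scheme satisfies*

$$\mathbb E[\mathcal L^*]\ge\sum_{j\ge1}\|g_j\|_2^2\left(1-\frac{N\ln(1/p)}{jK}\right)_+^{j}.$$

A Lipschitz function that is not affine is not a polynomial, so infinitely many $g_j$ are nonzero. The bound is then positive at every fixed rate. No choice of design points or smoothing parameters gives a linear scheme the positive rate in Theorem 4.

## VI. Proofs of the Main Results

### A. Proof of Theorem 1

We treat both straggler settings, which also proves the first claim of Theorem 4.

**Lemma 1.** *Fix $\mathbf J_1,\dots,\mathbf J_N\in\mathbb R^{m\times r}$, and let $\mathbf b_1,\dots,\mathbf b_N\in\mathbb R^K$ be independent standard Gaussian. Almost surely, the map $\boldsymbol\Theta\mapsto(\mathbf J_n\boldsymbol\Theta\mathbf b_n)_{n\in\mathcal F}$ is injective for every $\mathcal F$ that satisfies*

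$$\sum_{n\in\mathcal F}\dim(\mathbf J_n\mathcal V)\ge(K+r)\dim\mathcal V\quad\text{for all subspaces }\mathcal V. \tag{4}$$

Put $\mathbf B=\mathbf W\mathbf U$, $\mathbf y_i=\mathbf W\mathbf s_i$ and $\mathbf Z=\mathbf W\mathbf X$. These are independent and standard Gaussian. The loss is a function of them, of the $\mathbf b_n$, and of $\mathcal F$, so its law does not depend on $d$ or $\mathbf W$. Let $T\to\infty$ slowly enough that

$$Q=(2T^2+1)^r+(r+1)T=o(N).$$

*Step 1: A good assignment exists.* Let $R$ be below the claimed rate. Choose $\pi$ in Definition 2 whose value, multiplied by $1-p$ in the probabilistic setting, exceeds $R$. Choose $\mathbf J_1,\dots,\mathbf J_N$ in the support of $\pi$ with empirical distribution tending to $\pi$. Write

$$\pi_{\mathcal F}=\frac1N\sum_{n\in\mathcal F}\delta_{\mathbf J_n}. \tag{5}$$

In the worst-case setting, each admissible $\pi_{\mathcal F}$ dominates, up to mass $o(1)$, some $\pi'\le\pi$ of mass $1-\sigma$. In the probabilistic setting, Hoeffding's inequality gives $\|\pi_{\mathcal F}-(1-p)\pi\|_1=o(1)$ on a family of probability at least $1-1/N$. In both cases, Proposition 1 shows that for large $N$ we have $N\kappa(\pi_{\mathcal F})\ge K+r$ on a family $\mathfrak A$ allowed in Step 3 of the algorithm. This is (4).

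Condition (4) survives small perturbations. There is $\eta>0$ such that, if each support point $\mathbf J$ of $\pi$ is replaced by some $\mathbf J'$ within distance $\eta$, then every $\mathcal V$ admits a $\mathcal V_0$ of the same dimension with

$$\dim(\mathbf J'\mathcal V)\ge\dim(\mathbf J\mathcal V_0)\quad\text{for all support points }\mathbf J.$$

Otherwise, take counterexamples with $\eta\to0$ and a subsequence along which $\mathcal V$ converges to some $\mathcal V_0$. Lower semicontinuity of rank gives a contradiction.

As $T\to\infty$, with probability $1-o(1)$ every support point of $\pi$ is within $\eta$ of some $Dg(\mathbf y_i)$. Right multiplication by the invertible matrix $\mathbf B$ preserves (4). By Lemma 1, with probability $1-o(1)$ there is therefore an assignment $\iota$ for which

$$M_{\mathcal F}:\boldsymbol\Theta\mapsto\big(Dg(\mathbf y_{\iota(n)})\mathbf B\boldsymbol\Theta\mathbf b_n\big)_{n\in\mathcal F}$$

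is injective for all $\mathcal F\in\mathfrak A$.

*Step 2: The features are recovered.* Fix $N$, let $h\to0$, and put $\boldsymbol\Theta^*=\mathbf B^{-1}\mathbf Z$. Almost surely, $g$ is differentiable at every $\mathbf y_i$. Hence, for every assignment and every $\mathcal F$, the map $\widehat M_{\mathcal F}$ tends to $M_{\mathcal F}$, and the right-hand side of the decoding system tends to $M_{\mathcal F}\boldsymbol\Theta^*$.

On the event from Step 1, the maximum computed by the algorithm stays bounded away from zero. There are finitely many assignments and families, so $\widehat{\boldsymbol\Theta}\to\boldsymbol\Theta^*$ uniformly over the selected family. For small enough $h=h_N$, with probability $1-o(1)$ we have $\|\widehat{\boldsymbol\Theta}-\boldsymbol\Theta^*\|_F\le1$ on that whole family.

*Step 3: The loss vanishes.* Rounding gives

$$\|\bar{\boldsymbol\theta}_k-\boldsymbol\theta^*_k\|\le2\|\widehat{\boldsymbol\theta}_k-\boldsymbol\theta_k^*\|+\operatorname{dist}(\boldsymbol\theta_k^*,\mathcal G).$$

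Also, $f(\mathbf x_k)=g(\mathbf B\boldsymbol\theta_k^*)$. On the event from Step 2, the loss before projection is thus at most

$$\operatorname{Lip}(g)^2\|\mathbf B\|_F^2\Big(\frac8K+\frac2K\sum_k\operatorname{dist}(\boldsymbol\theta_k^*,\mathcal G)^2\Big).$$

Conditionally on $\mathbf B$, the expectation of this bound tends to zero by dominated convergence.

By the law of large numbers, the true output vector lies in the ball of radius $\sqrt{\Gamma K}$ with probability $1-o(1)$. The projection then cannot increase the error. So $\mathcal L^*\to0$ in probability.

Finally, $\mathcal L^*\le2\Gamma+\frac2K\sum_k\|g(\mathbf z_k)\|^2$ always holds, and this bound is uniformly integrable. Hence $\mathbb E[\mathcal L^*]\to0$. ∎

### B. Proof of Theorem 2

Write worker $n$ as $\psi_n(\mathbf A_n\mathbf z)$. For the analysis only, define blurred copies of the worker inputs:

$$\boldsymbol\omega_n=\mathbf A_n\mathbf z+\delta\boldsymbol\xi_n,\qquad\delta=\frac{R\varepsilon^2}{4\nu^{5/2}}.$$

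The entries of the $\boldsymbol\xi_n$ are independent of each other and of everything else. They have density $\varphi(t)=\frac32(1-|t|)_+^2$.

The next lemma is the key step. It says that a quantity computed from the survivors, which can only grow when workers are lost, cannot reliably vanish whenever $\mathbf z_k$ enters a given region.

**Lemma 2.** *For $k\in[K]$, let $F_k(\mathcal E,\boldsymbol\omega)\in[0,1]$ be nonincreasing in $\mathcal E$ and depend on $\boldsymbol\omega$ only through $(\boldsymbol\omega_n)_{n\in\mathcal E}$. Let $\mathcal B\subseteq\mathbb R^r$ be open and nonempty, and let $\alpha>0$. If $\sum_k\mathbb EF_k\ge\alpha K$, then*

$$\sum_k\mathbb E\big[F_k\,\mathbf 1\{\mathbf z_k\in\mathcal B\}\big]\ge c_1K,$$

*where $c_1\in(0,1)$ depends only on $\alpha,\mathcal B,\delta,\nu,R,r,p$.*

*Step 1: Many directions are undetermined.* Call worker $n$ *clear* if the closed cube of half-side $\delta$ centered at $\boldsymbol\omega_n$ meets none of its hyperplanes. This cube contains $\mathbf A_n\mathbf z$.

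Let $\mathbf G_n$ be the derivative of worker $n$ at $\mathbf z$ if the worker is clear, and let $\mathbf G_n=\mathbf A_n$ otherwise. Then $\mathbf G_n$ is a function of $\boldsymbol\omega_n$ alone. Its kernel is contained in the kernel of the true derivative.

If worker $n$ is not clear, the standard Gaussian vector $\mathbf A_n\mathbf z$ is within $2\delta\sqrt\nu$ of one of at most $\nu$ hyperplanes. This has probability at most $2\delta\nu^{3/2}$. So the number $N_{\rm u}$ of unclear workers satisfies

$$\nu\,\mathbb EN_{\rm u}\le2\delta\nu^{5/2}K/R=\varepsilon^2K/2.$$

Order the workers by decreasing rank of $\mathbf G_n$ on $\mathcal V^K$, breaking ties by index. Obtain $\mathcal F(\mathcal E)$ by deleting the first $\min\{S,|\mathcal E|\}$ members of $\mathcal E$. Let $\mathbf P$ be the orthogonal projector onto

$$\bigcap_{n\in\mathcal F(\mathcal E)}\ker\mathbf G_n,$$

and let $\mathbf P_k$ be its $k$-th diagonal $r\times r$ block.

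The projector depends only on $\mathcal E$ and $(\boldsymbol\omega_n)_{n\in\mathcal E}$. If $\mathcal E$ shrinks, then $\mathcal F(\mathcal E)$ shrinks, so $\mathbf P$ grows in the positive semidefinite order.

Counting equations on $\mathcal V^K$ gives

$$\operatorname{tr}\mathbf P\ge\big(K\dim\mathcal V-\Sigma(\mathcal E)\big)_+-\nu N_{\rm u}.$$

By (3),

$$\sum_k\mathbb E\operatorname{tr}\mathbf P_k\ge\varepsilon^2K/2. \tag{6}$$

*Step 2: These directions affect the outputs.* Let $\mathcal B_1,\dots,\mathcal B_L$ be the cells of $g$, with Jacobians $\mathbf J^{(1)},\dots,\mathbf J^{(L)}$, and put $q=\operatorname{Lip}(g)$. The Jacobians have trivial common kernel, so

$$\sum_l(\mathbf J^{(l)})^T\mathbf J^{(l)}\succeq\lambda\mathbf I_r\quad\text{for some }\lambda>0.$$

By (6), there is an $l$ for which

$$F_k=\frac{\operatorname{tr}\big(\mathbf J^{(l)}\mathbf P_k(\mathbf J^{(l)})^T\big)}{rq^2}\in[0,1]$$

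satisfies $\sum_k\mathbb EF_k\ge\alpha K$ with $\alpha=\lambda\varepsilon^2/(2Lrq^2)$. By Step 1, Lemma 2 applies with $\mathcal B=\mathcal B_l$. Let $c_1$ be the smallest of its constants over the $L$ cells.

Let $\mathbf H=\operatorname{diag}(Dg(\mathbf z_1),\dots,Dg(\mathbf z_K))$. Then

$$1\ge\frac{\|\mathbf H\mathbf P\|_F^2}{rq^2K}\ge\frac1K\sum_kF_k\,\mathbf 1\{\mathbf z_k\in\mathcal B_l\}.$$

The middle term has mean at least $c_1$. It is therefore at least $c_1/2$ with probability at least $c_1/2$.

Let $\mathbf P^*\succeq\mathbf P$ project onto the common kernel of the true derivatives of the workers in $\mathcal F(\mathcal E)$. With $c_2=c_1rq^2/2$, we obtain

$$\Pr\big(\|\mathbf H\mathbf P^*\|_F^2\ge c_2K\big)\ge c_1/2. \tag{7}$$

*Step 3: No decoder can compensate.* A *pattern* consists of a set $\mathcal F$, one cell for each worker in $\mathcal F$, and one cell of $g$ for each input. There are at most $M_0^K$ patterns, where $M_0=(2^\nu+1)^{1/R}L$.

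A pattern determines two affine maps on all of $\mathbb R^{rK}$: a map $\Psi$ for the returned results and a map $\Phi$ for the desired outputs. They give the true values whenever $\mathbf z$ has that pattern. The pattern also determines $\mathbf H$ and $\mathbf P^*$. Call it *deficient* if $\|\mathbf H\mathbf P^*\|_F^2\ge c_2K$.

Fix a deficient pattern. The matrix $\mathbf H\mathbf P^*$ has at most $rK$ singular values, each at most $q$. Hence the number $j$ of singular values that are at least $s=\sqrt{c_2/(2r)}$ satisfies $j\ge c_3K$, where $c_3=c_2/(2q^2)$.

Condition on $(\mathbf I-\mathbf P^*)\mathbf z$. This fixes $\Psi(\mathbf z)$, and so it fixes the decoder output $\operatorname{dec}_{\mathcal F}(\Psi(\mathbf z))$. Meanwhile, $\Phi(\mathbf z)$ has $j$ orthonormal coordinates whose joint density is at most $(2\pi s^2)^{-j/2}$. A $j$-dimensional ball of radius $\sqrt{cK}$ has volume at most $(2\pi ecK/j)^{j/2}$. Therefore, for $c\le c_3s^2/e$,

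$$\Pr\big(\|\Phi(\mathbf z)-\operatorname{dec}_{\mathcal F}(\Psi(\mathbf z))\|^2<cK\big)\le\Big(\frac{ec}{c_3s^2}\Big)^{c_3K/2}.$$

Choose $c\le c_1/4$ so small that the right side is at most $(c_1/(4M_0))^K$. By a union bound, the probability that this event occurs for some deficient pattern is at most $c_1/4$.

Together with (7), this gives $\mathcal L(\mathcal F(\mathcal E))\ge c$ with probability at least $c_1/4\ge c$. ∎

### C. Proof of Theorem 3

Achievability is Theorem 1. The following lemma reduces the converse to mixing schemes.

**Lemma 3.** *Fix $g,K,N,Q$ and either straggler setting. If every mixing scheme satisfies $\Pr(\mathcal L^*\ge c)\ge c$, then $J\ge c^2/8$.*

Consider a mixing scheme and condition on its private randomness. With $\mathbf a_n=(a_{nk})_k$, worker $n$ returns $g(\mathbf W\mathbf c_n+\mathbf Z\mathbf a_n)$.

If $\mathbf a_n\ne0$, take $\mathbf A_n\mathbf z=\mathbf Z\mathbf a_n/\|\mathbf a_n\|$. This exhibits a worker whose size depends only on $g$. Let $\mathbf J_n$ be the Jacobian of $g$ at the worker's argument. If $\mathbf a_n=0$, the worker is constant, and we choose any $\mathbf J_n\in\mathcal J(g)$. In both cases $\rho_n(\mathcal V)\le\dim(\mathbf J_n\mathcal V)$. Define $\pi_{\mathcal F}$ by (5).

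The vector $(\dim\mathcal V,(\dim\mathbf J\mathcal V)_{\mathbf J\in\mathcal J(g)})$ takes finitely many values. Hence the minimum defining $\kappa$ is always attained in a fixed finite family $\mathfrak V$ of subspaces.

Let $\Delta=R-\kappa_\sigma(g)>0$. Put

$$p_0=\min\{\sigma/4,\Delta/8\},\qquad S=\lfloor(\sigma-2p_0)N\rfloor,$$

and draw $\mathcal E\sim\mathsf F_{p_0,N}$.

For each $\mathbf z$, Definition 2 gives a measure $\pi'\le\pi_{[N]}$ of mass $1-\sigma$ with $\kappa(\pi')\le\kappa_\sigma(g)$. For large $N$, rounding up gives a set $\mathcal F_0$ of size $N-S$ with $\pi_{\mathcal F_0}\ge\pi'$. By Proposition 1,

$$\kappa(\pi_{\mathcal F_0})\le\kappa_\sigma(g)+2p_0+1/N\le R-\Delta/2.$$

The set $\mathcal F_0\cap\mathcal E$ omits at most $S$ members of $\mathcal E$. So for some $\mathcal V\in\mathfrak V$,

$$\Sigma(\mathcal E)\le N(R-\Delta/2)\dim\mathcal V\le K\dim\mathcal V-\frac{\Delta}{2R}K. \tag{8}$$

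One fixed $\mathcal V$ satisfies (8) with probability at least $1/|\mathfrak V|$. Thus (3) holds with an $\varepsilon$ independent of $N$ and of the scheme.

By Theorem 2, with probability at least $c$ there is a set of loss at least $c$ that omits at most $S+N-|\mathcal E|$ workers. This number is at most $\sigma N$ with probability $1-o(1)$. Hence $\Pr(\mathcal L^*\ge c)\ge c/2$ for large $N$, and Lemma 3 completes the proof. ∎

### D. Proof of Theorem 4

Achievability was proved in Section VI-A. For the converse, keep the notation of Section VI-C. Take $\Delta=R-(1-p)\kappa_0(g)>0$, $S=0$ and $\mathcal E\sim\mathsf F_{p,N}$.

By homogeneity,

$$\kappa(\pi_{\mathcal E})\le\kappa_0(g)\,|\mathcal E|/N.$$

For large $N$, this is at most $R-\Delta/2$ with probability at least $1/2$. So one fixed $\mathcal V\in\mathfrak V$ satisfies (8) with probability at least $1/(2|\mathfrak V|)$. Theorem 2 and Lemma 3 give the converse. The scalar case follows from Proposition 1. ∎

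### E. Proof of Corollary 1

Condition on the components of the inputs orthogonal to the rows of $\mathbf W$. Each worker is then a ReLU network in $\mathbf z$, and it reads at most $n_0+m'$ linear forms.

The input to its $i$-th unit is affine once the signs of the earlier units are fixed. So the network is affine on the cells of at most $2^{n_0}$ hyperplanes, and it is a worker of bounded size.

Take $\mathcal V=\mathbb R^r$, so that $\rho_n(\mathcal V)\le m'$. In the probabilistic setting, $\Sigma(\mathcal E)\le m'|\mathcal E|$. In the worst-case setting, $\Sigma(\mathcal E)\le m'(N-S)$, with $S$ as in Section VI-C and $p_0$ sufficiently small. Above the stated rates, (3) holds and Theorem 2 gives a loss floor as before.

Below those rates, let each worker return $m'$ generic linear forms in $\mathbf z$. Any $rK$ of these forms determine $\mathbf z$, and the decoder applies $g$. If fewer arrive, it outputs zero. This never happens in the worst-case setting, and it has probability $o(1)$, independently of the batch, in the probabilistic setting. ∎

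### F. Proof of Proposition 3

We split the workers into groups, as is usual in lower bounds for multilinear computations. Fix $j\ge1$. Write $\mathcal F$ as the union of independent sets $\mathcal F_1,\dots,\mathcal F_j$, each containing every worker independently with probability

$$1-p^{1/j}\le\ln(1/p)/j.$$

Let $\mathbf v_{ik}$ be the projection of the coordinate vector $\mathbf e_k\in\mathbb R^K$ onto $\{\mathbf a_n:n\in\mathcal F_i\}^\perp$.

We use the standard isometry between Hermite components of degree $j$ and symmetric $j$-tensors [15]. The component of $g(\mathbf z_k)$ corresponds to $\mathsf T\otimes\mathbf e_k^{\otimes j}$, with $\|\mathsf T\|=\|g_j\|_2$. The component of any square-integrable function of $\mathbf Z\mathbf a_n$ has the form $\mathsf T_n\otimes\mathbf a_n^{\otimes j}$.

Contract the second factor with $\mathbf v_{1k}\otimes\dots\otimes\mathbf v_{jk}$. This operation has norm $\prod_i\|\mathbf v_{ik}\|$. It annihilates the contribution of every worker in $\mathcal F$, and it maps the target to $\mathsf T\prod_i\|\mathbf v_{ik}\|^2$. The squared error in degree $j$ for input $k$ is therefore at least

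$$\|g_j\|_2^2\prod_i\|\mathbf v_{ik}\|^2.$$

By independence, the expectation of the product is $(\mathbb E\|\mathbf v_{1k}\|^2)^j$. Also, $\sum_k\|\mathbf v_{1k}\|^2\ge K-|\mathcal F_1|$. Apply Jensen's inequality to the average over $k$, and sum over the orthogonal degrees. ∎

## VII. Conclusion and Future Directions

For piecewise-linear networks, the loss of general coded computing can vanish at a positive rate, and we have determined the optimal rate under both straggler models. Reaching any positive rate requires going beyond linear schemes. Beyond the capacity, no further learning of the decoder or the mixing coefficients helps.

Three questions remain open.

- **Smooth networks.** For activations such as tanh or GELU, we prove only the lower bound on capacity. By Remark 3, a matching converse must use more than smoothness.
- **The loss above capacity.** Our floor is independent of the batch size, but it is very small and depends on the network. The optimal loss as a function of the rate is unknown.
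- **Precision and data.** We assume exact arithmetic and Gaussian inputs. It would be useful to know the capacity under finite precision, or when coded inputs must stay near a data manifold.

## Appendix: Proof of Lemmas

### A. Proof of Lemma 1

Fix $\mathcal F$ satisfying (4), and fix $1\le j\le\min\{r,K\}$. Consider the semialgebraic set of pairs $(\boldsymbol\Theta,(\mathbf b_n)_n)$ such that $\boldsymbol\Theta$ has rank $j$ and $\mathbf J_n\boldsymbol\Theta\mathbf b_n=0$ for all $n\in\mathcal F$.

The matrices of rank $j$ form a manifold of dimension $j(K+r-j)$. If $\boldsymbol\Theta$ has column space $\mathcal V$, then $\mathbf J_n\boldsymbol\Theta$ has rank $\dim(\mathbf J_n\mathcal V)$. By (4), the fiber over $\boldsymbol\Theta$ has dimension at most $NK-j(K+r)$.

The set of pairs thus has dimension at most $NK-j^2$. Projection does not increase semialgebraic dimension [16], so its image in $\mathbb R^{NK}$ has measure zero. Take the union over $j$ and $\mathcal F$. ∎

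### B. Proof of Lemma 2

We first bound the effect of a small translation on a product measure, in the spirit of Shepp [17].

**Lemma 4.** *Let $\boldsymbol\xi$ have independent entries with density $\varphi$. If $0\le F\le1$ and $\|\mathbf t\|_\infty\le1/2$, then*

$$\mathbb EF(\boldsymbol\xi+\mathbf t)\le e^{14\|\mathbf t\|^2}\sqrt{\mathbb EF(\boldsymbol\xi)}+8\|\mathbf t\|_\infty\|\mathbf t\|^2.$$

*Proof.* For one coordinate with shift $t$, put $\varphi_t=\varphi(\cdot-t)$ and $I=(-1+|t|,1-|t|)$. On $I$,

$$|\sqrt{\varphi_t}-\sqrt\varphi|\le\sqrt{3/2}\,|t|\le\sqrt\varphi,$$

so $(\varphi_t-\varphi)^2\le\frac{27}2t^2\varphi$. Since $\int_I\varphi=1-|t|^3$,

$$\int_I\frac{\varphi_t^2}{\varphi}=\int_I\frac{(\varphi_t-\varphi)^2}{\varphi}+2\int_I\varphi_t-\int_I\varphi\le1+28t^2.$$

Also, $\Pr(\xi+t\notin I)\le8|t|^3$. Apply Cauchy–Schwarz and $F^2\le F$ on the product of the intervals, and a union bound on its complement. ∎

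We now prove Lemma 2. Split $\mathbf A_n=[\mathbf A_{n1},\dots,\mathbf A_{nK}]$ into blocks of $r$ columns. Since the rows are orthonormal,

$$\sum_{n,k}\|\mathbf A_{nk}\|_F^2\le\nu K/R.$$

Call $k$ *typical* if $\sum_n\|\mathbf A_{nk}\|_F^2\le4\nu/(\alpha R)$. At most $\alpha K/4$ indices are not typical.

Choose a centered ball $\mathcal D\subset\mathbb R^r$, of radius $\ell$, such that

$$\Pr(\mathbf z_k\notin\mathcal D)\le\alpha/4,\qquad \beta:=\Pr(\mathbf z_k\in\mathcal B\cap\mathcal D)>0.$$

Put

$$E_0=\frac{16\ell^2\nu}{\alpha R\delta^2},\qquad\tau=\min\Big\{\frac12,\frac{\alpha}{32E_0}\Big\},\qquad\mathcal H_k=\Big\{n:\frac{2\ell\|\mathbf A_{nk}\|_F}{\delta}>\tau\Big\}.$$

The set $\mathcal H_k$ is deterministic. It consists of the workers that depend strongly on input $k$. For typical $k$, we have $|\mathcal H_k|\le E_0/\tau^2$.

Fix a typical $k$, and define

$$\phi_k(\mathbf v)=\mathbb E\big[F_k(\mathcal E\setminus\mathcal H_k,\boldsymbol\omega)\,\big|\,\mathbf z_k=\mathbf v\big].$$

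Hold $\mathcal E$ and the other feature vectors fixed. Moving $\mathbf z_k$ between two points of $\mathcal D$ translates $(\boldsymbol\omega_n/\delta)_{n\notin\mathcal H_k}$ by a deterministic vector $\mathbf t$ with $\|\mathbf t\|^2\le E_0$ and $\|\mathbf t\|_\infty\le\tau$. Lemma 4 and Jensen's inequality give

$$\phi_k(\mathbf v)\le e^{14E_0}\sqrt{\phi_k(\mathbf v')}+\alpha/4\qquad\text{for all }\mathbf v,\mathbf v'\in\mathcal D.$$

By monotonicity, $\mathbb EF_k\le\mathbb E\phi_k(\mathbf z_k)$. Averaging over $\mathbf v$ therefore yields

$$\phi_k(\mathbf v')\ge e^{-28E_0}\,(\mathbb EF_k-\alpha/2)_+^2\qquad\text{for all }\mathbf v'\in\mathcal D.$$

The event $\mathcal E\cap\mathcal H_k=\emptyset$ has probability at least $p^{E_0/\tau^2}$. It is independent of $(\mathcal E\setminus\mathcal H_k,\mathbf z,\boldsymbol\omega)$. Hence

$$\mathbb E\big[F_k\mathbf 1\{\mathbf z_k\in\mathcal B\}\big]\ge p^{E_0/\tau^2}\beta\,e^{-28E_0}\,(\mathbb EF_k-\alpha/2)_+^2.$$

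The sum of $(\mathbb EF_k-\alpha/2)_+$ over typical $k$ is at least $\alpha K/4$. By Cauchy–Schwarz, the lemma holds with

$$c_1=p^{E_0/\tau^2}\beta\,e^{-28E_0}\alpha^2/16 .$$

∎

### C. Proof of Lemma 3

Let $M=Q+K+N$ and let $d\to\infty$. Take $\mathbf W$ to be the first $r$ rows of a Haar orthogonal matrix. It suffices to bound the loss averaged over $\mathbf W$, uniformly over schemes.

Apply Gram–Schmidt to the calibration points in order, then to $\mathbf x_1,\dots,\mathbf x_K$, and then to the coded inputs. When a vector lies in the span of its predecessors, insert a new orthogonal unit vector by a fixed rule. This gives orthonormal vectors $\mathbf o_1,\dots,\mathbf o_M$. Put $\boldsymbol\zeta_i=\sqrt d\,\mathbf W\mathbf o_i$.

Each $\mathbf o_i$ is determined by the batch, the private randomness, and $\boldsymbol\zeta_1,\dots,\boldsymbol\zeta_{i-1}$. Given these, the law of $\mathbf W$ is invariant under rotations that fix $\mathbf o_1,\dots,\mathbf o_{i-1}$. By induction, $(\boldsymbol\zeta_i)_{i\le M}$ is independent of the batch and the private randomness, and it has the law of the first $M$ columns of $\sqrt d\,\mathbf W$. By Proposition 2, replacing it with a standard Gaussian matrix changes all probabilities by $o(1)$.

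Put $\mathbf z'_k=\boldsymbol\zeta_{Q+k}$. Let $\Xi$ consist of the batch, the private randomness, and all the other $\boldsymbol\zeta_i$. The calibration results, the coded inputs and the vectors $\mathbf o_i$ are functions of $\Xi$. Therefore

$$\mathbf W\widetilde{\mathbf x}_n=\mathbf c'_n+\sum_ka_{nk}\mathbf z'_k,$$

with coefficients determined by $\Xi$.

After the Gaussian replacement, the $\mathbf z'_k$ are independent of $\Xi$. Conditionally on $\Xi$, the scheme is then a mixing scheme for the targets $g(\mathbf z'_k)$. Measured against these targets, the original scheme thus has $\mathcal L^*\ge c$ with probability at least $c-o(1)$.

It remains to compare the targets. We have

$$\mathbf W\mathbf x_k=d^{-1/2}\sum_{i\le Q+k}\langle\mathbf x_k,\mathbf o_i\rangle\boldsymbol\zeta_i .$$

The vector $\mathbf x_k$ is independent of $\mathbf o_1,\dots,\mathbf o_{Q+k-1}$. So the first $Q+k-1$ inner products are standard normal, and the last has a chi distribution with $d-Q-k+1$ degrees of freedom. Hence $\mathbf W\mathbf x_k-\mathbf z'_k\to0$ in probability, uniformly over schemes.

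Since $g$ is Lipschitz, changing the targets alters $\sqrt{\mathcal L^*}$ by $o(1)$ in probability. For large $d$, the true loss is therefore at least $c/4$ with probability at least $c/2$. Thus $J\ge c^2/8$. ∎
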